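\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\newtheorem{exa}[equation]{Example}
\newtheorem{alg}[equation]{Algorithm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\DeclareMathOperator{\St}{star}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Binary search for convex optimization\\ on CAT(0) cubical complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex function on a CAT(0) cubical complex can be minimized one cell at a
time. We ask how much of the complex must be inspected. In dimension $n$, with
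$N$ cells, an exact minimizer can always be found by inspecting
$(1+o(1))\log N/\log(1+\frac1n)$ vertex stars, however badly conditioned the
function, and no deterministic method improves the constant. In fixed dimension
we also determine the number of individual cells needed, up to a factor of order
$\log\log N$, and up to a constant when the degree is either bounded or at least
$\log^2 N$. The main tool is a centerpoint theorem for finite-dimensional proper
Hadamard spaces.
\end{abstract}

\section{Introduction: searching a complex}
CAT(0) cubical complexes, which include the spaces of phylogenetic trees
\cite{bhv}, are singular spaces built from Euclidean pieces. A geodesically
convex function on such a complex is convex in the usual sense on every cell.
Goodwin, Lewis, L\'opez-Acedo and Nicolae \cite{source} turn this fact into an
algorithm. They minimize over a cell containing the current point, by Euclidean
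cutting planes, move if the value improves, and repeat.

Each subproblem in that algorithm is tractable, but the only bound on the number
of subproblems is the number $N$ of cells. For the function $f(x)=-x$ on the path
$[0,m]$, starting from zero, the algorithm does visit all $m$ edges, where binary
search would visit about $\log_2 m$. Later methods for Hadamard spaces
\cite{incremental,balls} make no use of cells, but they need structured
objectives, and their iteration bounds grow as a power of the inverse tolerance.

Is there a binary search for convex functions on a general complex? Two special
cases are encouraging. In a tree, a hidden vertex can be located with
$\log_2 N$ vertex queries \cite{onak}. The same holds in any graph if each answer
points along a shortest path to the target \cite{eks}, although descent
directions of a convex function need not do so. On a Hadamard manifold, Rusciano
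\cite{rusciano} extended the method of centerpoints, and so minimized Lipschitz
convex functions approximately with a number of subgradients logarithmic in the
volume and the inverse tolerance. His argument takes place in Euclidean tangent
spaces, which a complex lacks.

In this work we answer the question, with a sharp constant. The natural unit of
work is the \emph{star} of a vertex, the union of the cells containing it: this
is what the algorithm of \cite{source} examines before declaring a vertex
optimal. For complexes of dimension $n$, we prove that the worst-case number of
stars that a deterministic method needs to find an exact minimizer is
\[
\big(1+o(1)\big)\,\frac{\log N}{\log(1+\frac1n)} \qquad (N\to\infty).
\]
Thus $\log_2N$ for trees becomes $\log_{3/2}N$ for square complexes, and about
$n\log N$ in high dimension. No Lipschitz constant, growth condition or bound on
the branching enters. The factor $n$ is absent both for trees and for Euclidean
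boxes, but we show that a tree of boxes forces it. In the last section we count
individual cells. If at most $\Delta$ maximal cells meet at a vertex, and
$\Delta\ge\log^2N$, then in every fixed dimension the answer has order
$\Delta\log N/\log\Delta$, as it does for trees.

These results count accesses to the objective. As in the outer algorithm of
\cite{source}, we regard the Euclidean subproblems as solved exactly.

\section{Cells, stars, and coordinates}
Our general reference is \cite{bh}. A \emph{Hadamard space} $(\X,d)$ is a
complete CAT(0) space, and it is \emph{proper} if the closed balls $B_r(x)$ are
compact. If $x_t$ is the point a fraction $t$ of the way along the geodesic
$[x,y]$, then every point $a$ satisfies
\begin{equation}\label{cat0}
d^2(a,x_t)~\le~(1-t)d^2(a,x)+t\,d^2(a,y)-t(1-t)d^2(x,y).
\end{equation}
Any four points satisfy the quadruple inequality \cite[Proposition 2.4]{sturm}
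\begin{equation}\label{quad}
d^2(x,z)+d^2(p,y)~\le~d^2(x,y)+d^2(p,z)+2\,d(x,p)\,d(y,z).
\end{equation}
The distance $\dist_C$ to a nonempty closed convex set $C$ is a convex function.
Given points $p_1,\dots,p_k$ and a vector $w$ in the unit simplex, the function
$\sum_iw_id^2(p_i,\cdot)$ has a unique minimizer, the \emph{weighted mean}, and
this point depends continuously on $w$ (see \cite{sturm} or
\cite[Theorem 6.3]{recognizing}).

The \emph{dimension} of $\X$ is the supremum of the covering dimensions of its
compact subsets. For a cubical complex it is the largest dimension of a cell.
Throughout, $n$ is a positive integer, logarithms are natural unless marked
otherwise, and
\[
\theta~=~\frac{n}{n+1},\qquad
\kappa_n~=~\frac{1}{\log(1+\frac1n)}~\in~(n,n+1).
\]

\begin{thm}[Helly's theorem {\cite[Theorem 1.1]{ivanov}}]\label{helly}
Consider finitely many convex sets in a Hadamard space of dimension at most $n$.
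If every $n+1$ or fewer of them have a common point, then all of them do.
\end{thm}

By a \emph{complex} we always mean a finite CAT(0) cubical complex, with unit
cubes as cells. Cell counts include cells of all dimensions. We write $\St(v)$
for the star of a vertex $v$. The \emph{degree} of a complex is the largest
number of maximal cells sharing a vertex.

We use the coordinates of \cite{aos}, summarized in \cite[Section 3.3]{hayashi}.
For each vertex $v$ of a complex $\X$ there is a finite poset $(H,\preceq)$, with
certain pairs declared \emph{inconsistent}, and an identification of $\X$ with
the subcomplex of $[0,1]^H$ defined by
\[
u_j=0 \mbox{ whenever } u_i<1 \mbox{ for some } i\prec j,
\qquad
u_iu_j=0 \mbox{ for inconsistent } i,j,
\]
under which $v$ becomes the origin. Let $\Xi$ be the finite set of coordinate
functions $\xi\colon\X\to[0,1]$ that arise, over all choices of $v$. Each is
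1-Lipschitz. On the relative interior of a cell, each is either identically zero
or everywhere positive. We need three standard consequences.

\begin{lem}\label{coords}
Let $\X$ be a complex of dimension at most $n$.
\begin{enumerate}
\item[\rm(i)] For each $\xi\in\Xi$, the set $\{\xi=0\}$ is a convex subcomplex.
\item[\rm(ii)] Given a vertex $v$, we can assign to each edge $e$ at $v$ a
function $\xi_e\in\Xi$, not identically zero on $e$, so that each point
$u\in\X$ satisfies $\xi_e(u)>0$ for at most $n$ of these edges.
\item[\rm(iii)] Every ball $B_{1/2}(x)$ is contained in a star.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), write $\xi(u)=u_i$. Setting $u_j=0$ for all $j\succeq i$ retracts $\X$
onto the subcomplex $\{\xi=0\}$ without increasing the length of any path.
Convexity follows from the uniqueness of geodesics.

For (ii), use coordinates based at $v$. The edges at $v$ lie along the axes of
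the minimal elements of $H$, and we let $\xi_e$ be the corresponding coordinate.
If a point of $\X$ has positive coordinates on a set $J$ of minimal elements,
then $J$ contains no inconsistent pair. Hence $[0,1]^J\times\{0\}$ is a cell
containing $v$, and $|J|\le n$.

For (iii), choose a cell containing $x$, and let $v$ be a vertex of that cell
nearest to $x$. The coordinates of $x$ based at $v$ are at most $\frac12$. If
$d(x,u)<\frac12$, then all coordinates of $u$ are less than 1, so $u$ is
supported on minimal elements. By the previous paragraph, $u\in\St(v)$. Now take
the closure.
\end{proof}

\begin{defn}\label{model}
A \emph{method} on a complex $\X$ is a deterministic procedure that knows $\X$
and must return a minimizer of an unknown continuous convex function
$f\colon\X\to\R$. It learns about $f$ only by \emph{inspecting} adaptively chosen
sets, and each inspection reveals the restriction of $f$ to the chosen set.

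Let $\sigma(n,N)$ be the least number $T$ such that every complex of dimension at
most $n$ with at most $N$ cells has a method that inspects only stars, and never
more than $T$ of them. Define $\gamma(n,\Delta,N)$ in the same way for methods
that inspect only cells, on complexes that also have degree at most $\Delta$.
\end{defn}

Clearly $\gamma(n,\Delta,N)\le\Delta\,\sigma(n,N)$. Allowing an inspection to
reveal so much strengthens our lower bounds. Our main algorithm uses only a
minimizer of $f$ over a ball inside the star, and its value.

\section{Centerpoints}
Every probability measure on $\R^n$ has a centerpoint: a point such that no open
halfspace omitting it has measure above $\theta$ (see \cite{grunbaum}, and
\cite{basu} for the role of this fact in optimization). Versions on Hadamard
manifolds use tangent halfspaces \cite{rusciano} or horoballs \cite{jcm}. We use
the sets
\[
V(p,x)~=~\{y\in\X: d(y,p)<d(y,x)\}.
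\]
Neither these sets nor their complements need be convex, so we cannot apply
Helly's theorem to them. We apply it to balls, inside a fixed point argument. The
strategy is modelled on Greenberg's theorem on supermajority voting in Euclidean
space \cite{greenberg}, with $V(p,x)$ as the voters who prefer $p$ to $x$.
Rusciano's proof also relies on Brouwer's theorem.

\begin{thm}[Centerpoints]\label{center}
Let $\mu$ be a Borel probability measure on a proper Hadamard space $\X$ of
dimension at most $n$. Then some point $x\in\X$ satisfies
\[
\mu\big(V(p,x)\big)~\le~\frac{n}{n+1}\qquad\mbox{for all } p\in\X.
\]
\end{thm}

\begin{proof}
If not, then the sets
\[
U_p~=~\{x\in\X:\mu(V(p,x))>\theta\}\qquad(p\in\X)
\]
cover $\X$. They are open, by Fatou's lemma, and $p\notin U_p$. Choose a ball
$B_R(o)$ of measure greater than $\theta$. If $d(o,x)>2R$, then
$B_R(o)\subset V(o,x)$, so $x\in U_o$. The complement of $U_o$ is therefore
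compact, and there is a finite subcover $U_{p_1},\dots,U_{p_k}$ of $\X$.
Normalizing the distances to the complements of these sets gives a continuous
map $\phi$ from $\X$ to the unit simplex in $\R^k$, with $\phi_i(x)>0$ only when
$x\in U_{p_i}$.

Let $b(w)$ be the mean of $p_1,\dots,p_k$ with weights $w$. By Brouwer's theorem,
$\phi\circ b$ has a fixed point $w$. Set $x=b(w)$ and $I=\{i:w_i>0\}$, so that
$x\in U_{p_i}$ for all $i\in I$. Consider the convex sets
\[
C_i~=~\{u\in\X: d(p_i,u)<d(p_i,x)\}\qquad(i\in I).
\]

Let $J\subset I$ have at most $n+1$ elements. For $i\in J$, the complement of
$V(p_i,x)$ has measure less than $\frac1{n+1}$, so some point $y$ lies in all
these sets $V(p_i,x)$. Along the geodesic $[x,y]$, inequality \eqref{cat0} gives
\[
d^2(p_i,x_t)-d^2(p_i,x)~\le~t\big(d^2(p_i,y)-d^2(x,y)\big)+t^2d^2(x,y).
\]
For small $t>0$ the right side is negative for every $i\in J$, and hence
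$x_t\in\bigcap_{i\in J}C_i$.

By Theorem \ref{helly}, some point $u$ lies in $C_i$ for all $i\in I$. But then
$\sum_iw_id^2(p_i,u)<\sum_iw_id^2(p_i,x)$, contradicting $x=b(w)$.
\end{proof}

When $\mu$ is uniform on a finite set $S$, we call such a point $x$ a
\emph{centerpoint} of $S$.

On a manifold, as $p$ approaches $x$ along a geodesic, the sets $V(p,x)$ increase
to the exponential image of an open tangent halfspace. Theorem \ref{center} thus
recovers the existence statement in \cite[Theorem 2]{rusciano}. It also covers
tree spaces and locally finite Euclidean buildings.

\section{Cutting with balls}
To cut at a point $x$, we minimize the objective over a small ball around $x$.
Such steps have been studied in Euclidean space \cite{carmon,broximal}, where
inequality \eqref{obtuse} below is familiar. What matters here is that the cut
retains a ball of fixed radius around each minimizer, whatever the objective.

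\begin{lem}\label{cut}
In a Hadamard space, suppose that $p$ minimizes a convex function $f$ over the
ball $B_r(x)$, and that $f(z)<f(p)$. Then every point $y$ satisfies
\[
d^2(x,y)-d^2(p,y)~\ge~r^2-2r\,d(y,z).
\]
\end{lem}

\begin{proof}
For $0<t\le1$, the point $p_t$ on $[p,z]$ satisfies $f(p_t)<f(p)$, so it lies
outside the ball. Since $d(x,p)\le r$, inequality \eqref{cat0} implies
\[
r^2~<~(1-t)r^2+t\,d^2(x,z)-t(1-t)d^2(p,z).
\]
Subtracting $(1-t)r^2$, dividing by $t$, and letting $t\downarrow0$, we obtain
\begin{equation}\label{obtuse}
d^2(x,z)-d^2(p,z)~\ge~r^2.
\end{equation}
The result now follows from \eqref{quad}.
\end{proof}

\begin{alg}[Minimize convex $f$ by centerpoints]\label{search}\mbox{}
\begin{algorithmic}
\STATE {\bf input:} finite set $S\subset\X$ with $\dist_S<\frac14$ throughout $\X$
\WHILE{$S\ne\emptyset$}
\STATE choose a centerpoint $x$ of $S$ \hfill\% {\em no access to $f$}
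\STATE choose $p$ minimizing $f$ over $B_{1/2}(x)$ \hfill\% {\em inspect one star}
\STATE $S=S\cap V(p,x)$ \hfill\% {\em cut}
\ENDWHILE
\RETURN the best point $p$ found
\end{algorithmic}
\end{alg}

\begin{thm}[Upper bound]\label{upper}
On a complex of dimension at most $n$, Algorithm \ref{search} returns a minimizer
of any continuous convex function after at most $1+\kappa_n\log|S|$ iterations,
where $S$ is the input set. Consequently
\[
\sigma(n,N)~\le~1+\kappa_n\Big(\log N+\frac n2\log(9n)\Big).
\]
\end{thm}

\begin{proof}
Each iteration retains at most a fraction $\theta$ of the current set. Iteration
$t$ can therefore occur only if $\theta^{t-1}|S|\ge1$, which gives the iteration
bound.

Fix a minimizer $z$, and a point $y$ of the input set with $d(y,z)<\frac14$. In
any iteration where $p$ is not a minimizer, Lemma \ref{cut} gives
\[
d^2(x,y)-d^2(p,y)~\ge~\tfrac14-d(y,z)~>~0,
\]
so $y$ survives the cut. Since the set eventually becomes empty, some point $p$
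is a minimizer.

By Lemma \ref{coords}(iii), each iteration needs one star. To construct $S$,
divide each cell into cubes of side $1/m$, where
$m=\lfloor2\sqrt n\rfloor+1\le3\sqrt n$, and take their centers. Then
$\dist_S\le\sqrt n/(2m)<\frac14$ and $|S|\le N(9n)^{n/2}$.
\end{proof}

\begin{exa}[Trees and boxes]\label{boxes}
For a tree, the bound is $\log_2N+O(1)$, as in \cite{onak}. For a box in $\R^n$
with its unit cubing, we can do better than the theorem. Start with $S$ equal to
the whole box, and always let $x$ be the center of gravity of the convex set $S$.
Each cut multiplies the volume by at most $1-\frac1e$ \cite{grunbaum}. The
initial volume is at most $N$, and by Lemma \ref{cut} it stays at least
$(4\sqrt n)^{-n}$ until a minimizer is found. Hence $O(\log N+n\log n)$ stars
suffice, with an absolute constant.
\end{exa}

\subsection*{Implementing the iteration}
Minimizing over $B_{1/2}(x)$ splits into at most $\Delta$ Euclidean convex
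problems, one for each maximal cell of the star. They differ from the subproblems
of \cite{source} only by the constraint $d(x,\cdot)\le\frac12$, and the
subgradient formula of \cite[Theorem 4.5]{source} supplies separating hyperplanes
for that constraint.

Although Theorem \ref{center} is not constructive, the margin in Lemma \ref{cut}
allows us to replace it by a finite search. Start from a set $S$ with
$\dist_S\le\frac18$, which changes $9n$ to $25n$ in the bound. The diameter of
$\X$ is at most $D=N\sqrt n$. Let $G$ be a grid with $\dist_G\le\eta=1/(200D)$, so
that moving a point by $\eta$ changes its squared distances by at most
$\frac1{100}$. Using Hayashi's polynomial-time algorithm \cite{hayashi}, tabulate
numbers $\delta(y,g)$ within $\frac1{100}$ of $d^2(y,g)$, for $y\in S$ and
$g\in G$. Define
\[
S(g',g)~=~\{y\in S:\delta(y,g)-\delta(y,g')>\tfrac1{16}\}.
\]
In each iteration, choose $g\in G$ minimizing $\max_{g'\in G}|S(g',g)|$, let $p$
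minimize $f$ over $B_{1/2}(g)$, choose $g'\in G$ within $\eta$ of $p$, and replace
$S$ by $S(g',g)$.

The proof of Theorem \ref{upper} still applies. If $g$ is within $\eta$ of a
centerpoint $x$, then $S(g',g)\subset V(g',x)$ for all $g'$, because
$\frac1{16}>\frac3{100}$. The minimum above is therefore at most $\theta|S|$. A
point within $\frac18$ of a minimizer survives whenever $p$ is not optimal,
because $\frac18-\frac3{100}>\frac1{16}$. For fixed $n$, all the work outside the
subproblems is thus polynomial in $N$. That work still involves the whole
complex: the saving is in accesses to $f$.

\section{A matching lower bound}
Example \ref{boxes} might suggest that the constant $\kappa_n$ is an artifact of
the proof. We show that it is exact, using a resisting oracle in the tradition of
\cite{ny}. Like the lower bounds for hyperbolic space in \cite{cb}, the
construction relies on exponential volume growth.

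Say that a complex $\X$ \emph{resists $T$ inspections} if there is a rule that
responds to any vertices $v_1,\dots,v_T$, presented one at a time, with closed
convex sets
\[
\X=C_0\supset C_1\supset\dots\supset C_T,\qquad C_t\cap\St(v_t)=\emptyset
\quad(1\le t\le T),
\]
such that $C_T$ contains more than one point.

\begin{lem}\label{resist}
If $\X$ resists $T$ inspections, then every method on $\X$ that inspects stars
needs more than $T$ of them for some 1-Lipschitz convex function.
\end{lem}

\begin{proof}
Suppose that a method always stops within $T$ inspections on such functions. We
can assume that it makes exactly $T$. Let $D$ be the diameter of $\X$, and let
$\delta_t\in(0,D]$ be the distance between $C_t$ and $\St(v_t)$. Define
$\epsilon_1=1$ and $\epsilon_{t+1}=\epsilon_t\delta_t/D$. Answer the $t$th
inspection with the restriction of the convex function
\[
f_t~=~\max_{1\le j\le t}\epsilon_j\dist_{C_j},
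\]
and set $f_0=0$. On $\St(v_t)$ we have $f_t\ge\epsilon_t\delta_t=\epsilon_{t+1}D$.
Hence all the later functions $f_{t+1},\dots,f_T$ agree with $f_t$ there, and so
does
\[
f~=~\max\{f_T,\ \epsilon_{T+1}d(a,\cdot)\},
\]
for any point $a\in C_T$. This function is convex, 1-Lipschitz and consistent
with every answer, and its unique minimizer is $a$. The method returns the same
point for two different choices of $a$, a contradiction.
\end{proof}

We next need a finite set in $\R^n$ for which the centerpoint theorem is
essentially tight, and remains so on every subset. Bukh, Matou\v sek and Nivasch
\cite{bmn} used points with rapidly growing coordinates to prove extremal results
of this kind, and we borrow their idea. Define
\[
p_s~=~(10^s,10^{2s},\dots,10^{ns})\qquad(s=1,2,3,\dots),
\]
and let $K(I)$ denote the convex hull of the points $p_s$ for $s\in I$.

\begin{lem}\label{curve}
Let $I$ be a finite set of positive integers, and let $W\subset\R^n$ have
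diameter at most $2$ in the maximum norm. Then some subset $I'\subset I$
satisfies
\[
K(I')\cap W=\emptyset\qquad\mbox{and}\qquad|I'|~\ge~\theta|I|-2.
\]
\end{lem}

\begin{proof}
We can assume that there is a point $u\in K(I)\cap W$. Give every point of $\R^n$
an extra coordinate, with index $0$ and value $1$. Since $u_j\ge10$ for $j\ge1$,
we have
\begin{equation}\label{ratio}
\frac12~\le~\frac{w_j}{u_j}~\le~2\qquad(w\in W,\ 0\le j\le n).
\end{equation}
Set $\tau_0=-\infty$, $\tau_{n+1}=+\infty$, and
$\tau_j=\log_{10}(u_j/u_{j-1})$ for $1\le j\le n$. We can write
$u_j=\sum_s\lambda_s10^{js}$ for $0\le j\le n$, with weights $\lambda_s\ge0$, so
the Cauchy--Schwarz inequality gives $u_j^2\le u_{j-1}u_{j+1}$ for $0<j<n$. The
sequence $(\tau_j)$ is therefore nondecreasing. Hence, for some index
$j\in\{0,\dots,n\}$, at most $|I|/(n+1)$ elements $s\in I$ satisfy
$\tau_j\le s<\tau_{j+1}$. Define
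\[
I'~=~\{s\in I: s\le\tau_j-1\mbox{ or }s\ge\tau_{j+1}+1\}.
\]
This set omits those elements and at most two more, so it has the required size.

If $s\le\tau_j-1$ then $10^s\le u_j/(10u_{j-1})$, and if $s\ge\tau_{j+1}+1$ then
$10^{-s}\le u_j/(10u_{j+1})$. In either case the point $w=p_s$ satisfies
\[
\frac{w_j}{u_j}~\le~\frac1{10}
\Big(\frac{w_{j-1}}{u_{j-1}}+\frac{w_{j+1}}{u_{j+1}}\Big),
\]
where we omit the first term on the right if $j=0$, and the second if $j=n$. The
inequality is affine in $w$, so it holds throughout $K(I')$. It fails throughout
$W$, where by \eqref{ratio} the left side is at least $\frac12$ and the right
side is at most $\frac25$.
\end{proof}

A box containing $p_1,\dots,p_M$ has exponentially many cells as a function of
$M$, so a single box proves little. If we arrange copies of it in a deep tree,
however, its size contributes only an additive term to $\log N$.

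\begin{thm}[Lower bound]\label{lower}
For any integer $M\ge4n+4$, if $\log N\ge4n^2M$, then
\[
\sigma(n,N)~\ge~\kappa_n\big(\log N-4n^2M\big)
\Big(1-\frac{\log(4n+4)}{\log M}\Big).
\]
The bound holds even for complexes of degree at most $2^n+1$.
\end{thm}

\begin{proof}
Let $Q$ be the box $[0,10^{nM}]^n$ with its unit cubing. Let $\X_0$ be one edge,
rooted at an endpoint. For $h\ge1$, construct $\X_h$ from $Q$ by attaching, for
each $s=1,\dots,M$, a copy $\X^s$ of $\X_{h-1}$, identifying its root with the
vertex $p_s$. The root of $\X_h$ is the origin of $Q$. Gluing at a point
preserves the CAT(0) property \cite[Theorem II.11.1]{bh}, so $\X_h$ is a complex.
It has dimension at most $n$ and degree at most $2^n+1$. The box has at most
$(3\cdot10^{nM})^n$ cells, so the number of cells in $\X_h$ is at most
\begin{equation}\label{size}
(3\cdot10^{nM})^n(1+M+\dots+M^h)~\le~e^{3n^2M}M^h.
\end{equation}

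Define $T=\lfloor\kappa_n\log\frac M{2n+2}\rfloor$. We prove by induction that
$\X_h$ resists $hT$ inspections. The case $h=0$ is trivial. For $h\ge1$, let
$\pi\colon\X_h\to Q$ fix $Q$ and collapse each copy $\X^s$ to $p_s$. A geodesic
in $\X_h$ consists of a line segment in $Q$ joining the images of its endpoints,
together with pieces in the fibers of $\pi$ over those two images. Hence
$\pi^{-1}(K)$ is closed and convex for every closed convex set $K\subset Q$.

Start with $I_0=\{1,\dots,M\}$. Given a vertex $v_t$, where $t\le T$, the set
$W=\pi(\St(v_t))$ lies in the star of $\pi(v_t)$ in $Q$. We apply Lemma
\ref{curve} to $I_{t-1}$ and $W$, obtain a subset $I_t$, and respond with
$C_t=\pi^{-1}(K(I_t))$. This set misses $\St(v_t)$. After $T$ responses,
\[
|I_T|~\ge~\theta^TM-2\sum_{i=0}^{T-1}\theta^i~>~\theta^TM-2(n+1)~\ge~0,
\]
so $C_T$ contains some copy $\X^s$. That copy is convex in $\X_h$, and each star
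of $\X_h$ meets it in a subset of a star of $\X^s$. By induction, we can respond
to $(h-1)T$ further vertices inside $\X^s$. The claim follows.

Finally, choose
\[
h~=~\Big\lfloor\frac{\log N-3n^2M}{\log M}\Big\rfloor
~\ge~\frac{\log N-4n^2M}{\log M}.
\]
By \eqref{size}, $\X_h$ has at most $N$ cells, so Lemma \ref{resist} implies
$\sigma(n,N)>hT$. Since $\kappa_n\log2\ge1$, we have
$T\ge\kappa_n\log\frac M{4n+4}$, and the result follows.
\end{proof}

We arrive at our main result.

\begin{cor}[The number of stars]\label{main}
For every fixed dimension $n$,
\[
\lim_{N\to\infty}\frac{\sigma(n,N)}{\log N}~=~\frac1{\log(1+\frac1n)}.
\]
Furthermore, for all $n$ and $N$ satisfying $\log N\ge128\,n^2(n+1)^2$,
\[
\tfrac14\,n\log N~\le~\sigma(n,N)~\le~3n\log N.
\]
\end{cor}

\begin{proof}
Both upper bounds follow from Theorem \ref{upper}. For the lower bounds, apply
Theorem \ref{lower} with $M=\lfloor\sqrt{\log N}\rfloor$ and with $M=(4n+4)^2$,
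respectively.
\end{proof}

\section{Counting individual cells}
In fixed dimension, Theorem \ref{upper} shows that $O(\Delta\log N)$ cells
suffice. For edge queries in trees, the correct order is known to be
$\Delta\log N/\log\Delta$: the lower bound is due to Ben-Asher and Farchi
\cite{benasher}, and the upper bound to Emamjomeh-Zadeh, Kempe and Singhal
\cite{eks}. We now obtain the same saving in every fixed dimension, provided
that the degree is not too small.

After minimizing over an edge of a tree, we can either stop or confine the search
to one side of that edge. This principle of Goldman \cite{goldman} is noted in
\cite{source} for means in trees. Helly's theorem extends it to all dimensions.

\begin{lem}[Confinement]\label{confine}
Let $f$ be convex on a complex $\X$ of dimension at most $n$. Given a set
$L\subset\Xi$, suppose that the point $z$ minimizes $f$ over the subcomplex
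\[
\Y~=~\{u\in\X:\xi(u)=0\mbox{ for all }\xi\in L\}.
\]
Then the restriction of $f$ to $B_{1/2}(z)$ suffices to find a set $L'\subset L$
with $|L'|\le n$, such that every point $u\in\X$ with $f(u)<f(z)$ satisfies
$\xi(u)>0$ for some $\xi\in L'$.
\end{lem}

\begin{proof}
The convex set $C=\{u\in B_{1/2}(z):f(u)<f(z)\}$ misses $\Y$. By Theorem
\ref{helly}, among $C$ and the sets $\{\xi=0\}$ for $\xi\in L$, some $n+1$ or
fewer have empty intersection. One of them is $C$, since the others all contain
$z$. Let $L'$ index the others. If $f(u)<f(z)$ and $\xi(u)=0$ for all
$\xi\in L'$, then the points of $[z,u]$ near $z$, other than $z$ itself, lie in
all the selected sets, a contradiction.
\end{proof}

The example of $f(u)=-\sum_iu_i$ on $[0,1]^n$, with $\Y=\{0\}$, shows that $n$
functions may be needed. To use the lemma, we discard the lightly populated
branches of the complex. What remains has small degree and is cheap to search.

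\begin{thm}[The number of cells]\label{cells}
For each dimension $n$ there is a constant $c_n$ such that, for all integers
$\Delta\ge3$ and $N\ge4\Delta$,
\[
\frac1{12}\cdot\frac{\Delta\log N}{\log\Delta}
~\le~\gamma(n,\Delta,N)~\le~
c_n\,\frac{\Delta\log N}{\log\big(2+\Delta/\log N\big)}.
\]
\end{thm}

\begin{proof}
For the upper bound, fix a real number $q\ge2$. The method keeps a set $S$,
initially the centers of all the cells, and repeats the following round until
$S$ is empty.
\begin{enumerate}
\item Let $L$ consist of those functions $\xi\in\Xi$ that are positive at fewer
than $|S|/(nq)$ points of $S$, and let $\Y$ be their common zero set.
\item Find a minimizer $z$ of $f$ over $\Y$, by Algorithm \ref{search}.
\item Inspect a star of $\X$ containing $B_{1/2}(z)$, and find a set $L'$ as in
Lemma \ref{confine}.
\item Retain those points of $S$ at which some $\xi\in L'$ is positive.
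\end{enumerate}
It then returns the best point $z$ found.

Since $n+1\le nq$, any $n+1$ functions in $L$ vanish together at some point of
$S$. By Theorem \ref{helly} and Lemma \ref{coords}(i), $\Y$ is a nonempty convex
subcomplex, so it is itself a complex, and step 2 makes sense. Each round divides
$|S|$ by at least $q$, so there are at most $1+\log N/\log q$ rounds. Fix a
minimizer $u$ of $f$ over $\X$, and let $y$ be the center of the cell whose
relative interior contains $u$. The same functions in $\Xi$ are positive at $y$
as at $u$. By Lemma \ref{confine}, $y$ survives every round in which $z$ is not
optimal, so the method is correct.

To bound the cost of step 2, consider a vertex $v$ of $\Y$. For each edge $e$ of
$\Y$ at $v$, the function $\xi_e$ of Lemma \ref{coords}(ii) does not vanish on
$\Y$, so it is positive at no fewer than $|S|/(nq)$ points of $S$. Each point is
counted for at most $n$ edges. Hence $\Y$ has at most $n^2q$ edges at $v$. A cell
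containing $v$ is determined by its edges at $v$, so the star of $v$ in $\Y$ is a
union of at most $(n^2q+1)^n\le(2n^2q)^n$ cells. We deduce
\begin{equation}\label{tradeoff}
\gamma(n,\Delta,N)~\le~\Big(1+\frac{\log N}{\log q}\Big)
\big(\Delta+(2n^2q)^n\,T\big),
\end{equation}
where $T$ is the bound in Theorem \ref{upper}, which is $O(\log N)$ for fixed
$n$.

Set $\rho=\Delta/\log N$. If $\rho\ge2^n$, then we take $q=\rho^{1/n}$ in
\eqref{tradeoff}, and the upper bound follows from $\rho\le N$ and
$\rho^2\ge2+\rho$. If $\rho<2^n$, then it follows from
$\gamma(n,\Delta,N)\le\Delta T$.

The lower bound is the usual one for trees, which we check in our model. Let
$b=\Delta-1$, and let $h\ge1$ be the largest integer with $4b^h\le N$. The
complete $b$-ary tree of depth $h$ has degree at most $\Delta$ and at most $N$
cells. The objective is the distance to an unknown leaf. An adversary keeps a
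vertex $v$ and a set of live children of $v$, initially the root and all its
children. The \emph{branch} of a child is the component of the complement of $v$
that contains it. All leaves in live branches define the same objective outside
those branches.

An inspected cell meets at most one live branch. The adversary discards that
branch, or an arbitrary live branch if there is none, and answers with the
function common to the remaining leaves. When only one live child remains, it
becomes the new vertex $v$, with all its children live. After fewer than $(b-1)h$
inspections, two leaves are still consistent with all the answers. Hence
$\gamma(n,\Delta,N)\ge(b-1)h$. To conclude, note that $b-1\ge\Delta/3$ and
$\log N<(h+3)\log b\le4h\log\Delta$.
\end{proof}

For fixed $n$, the two bounds in Theorem \ref{cells} agree up to a constant
factor when $\Delta$ is bounded, and also when $\Delta\ge(\log N)^{1+\epsilon}$
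for any fixed $\epsilon>0$. In between they differ by a factor $O(\log\log N)$,
and we do not know which is closer to the truth. We also leave open whether
randomization improves the constant in Corollary \ref{main}. Our lower bounds
treat the objective as a black box, so they do not limit algorithms that read the
data points of a mean or circumcenter problem.

\end{document}
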